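# NG+ Learns Deep ReLU Networks: Separating the Empirical Fisher from Exact Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NG+ method of Yang et al. preconditions a weight matrix by the generalized Fisher information matrix (GFIM), an average of products of per-sample gradients. Such empirical Fisher matrices are usually regarded as inexact substitutes for curvature. We prove that the GFIM can do what exact curvature cannot. With weight decay and a random perturbation at each refresh, NG+ trains a two-layer network on the square loss to learn every Lipschitz bias-free ReLU network with a fixed number $K$ of units, at any depth, over Gaussian inputs in $\mathbb R^d$. It needs a constant number of iterations and one fit of the output layer. Every batch size above $\widetilde O(d^{1+1/\mathcal T})\,\mathrm{poly}(1/\epsilon)$ works, where $\mathcal T$ is the refresh period. For symmetric targets, neither the perturbation nor a tuned step size is needed. On some of these targets, at large batch size and inverse-polynomial precision, every method built on mini-batch derivatives needs $d^{\Omega(K)}$ work. This includes the exact natural gradient method, Newton's method and Shampoo.

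## 1 Introduction

Practical second-order methods for deep learning replace the Hessian or the Fisher matrix by something cheaper. KFAC [2] and Shampoo [3] use Kronecker factors. NG+ [1] uses a single matrix, the GFIM, and keeps it fixed for $\mathcal T$ iterations. Yang et al. report that NG+ saves many epochs and keeps this advantage as the batch grows, and they name large batches as a topic for further study. Their nonconvex analysis uses only eigenvalue bounds on the preconditioner, so it cannot distinguish the GFIM from the identity.

The usual justification for the GFIM is that it approximates the natural gradient. However, it is built from the observed labels, and such matrices can be poor estimates of curvature [4, 5]. Global convergence results for the natural gradient [6] and for a corrected empirical Fisher [7] concern the training loss of overparameterized models. They leave open whether the labels in the GFIM ever help a network learn something it otherwise could not.

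In this paper, we show that they do, and that the advantage exceeds every fixed power of the dimension. The GFIM contains the squared residual. We prove that this statistic exposes a missing direction of any bias-free ReLU target, and that steps with a frozen GFIM move the weights into that direction. The result is a test-error guarantee which persists as the batch size tends to infinity. We then show that at large batch size no use of mini-batch derivatives, of any order, can match it.

## 2 NG+ for a Two-Layer Network

Let $\sigma(t)=\max(t,0)$ and $\sigma'(t)=\mathbf 1_{t>0}$. We train
$$h(x)=\sum_{j=1}^n a_j\,\sigma(w_j^\top x+b_j),\qquad W=[w_1,\dots,w_n]\in\mathbb R^{d\times n},$$
on the loss $\frac12(h(x)-y)^2$. The gradient $\mathcal G$ of one sample with respect to $W$ satisfies
$$\mathcal G\mathcal G^\top=\omega\,xx^\top,\qquad \omega=(h(x)-y)^2\sum_j a_j^2\,\sigma'(w_j^\top x+b_j).\tag{1}$$
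The GFIM $L$ is the batch average of (1). The rule in [1] selects this $d\times d$ matrix when $n\ge d$, and our results hold for it at every sufficiently large width. With a stored matrix $\overline L$, a mini-batch gradient $\mathbf G$ and weight decay $\mu$, one step is
$$W\leftarrow W-\alpha(\lambda I+\overline L)^{-1}(\mathbf G+\mu W).\tag{2}$$
The weight decay does not enter (1).

### 2.1 Algorithmic Framework

We accumulate the GFIM by momentum, as proposed in [1]. The *median eigenvalue* of a symmetric $d\times d$ matrix is its $\lceil d/2\rceil$-th largest eigenvalue. Every batch is fresh and has size $N$, and all random draws are independent.

> **Algorithm 1: NG+ with perturbed refreshes**
>
> **Inputs:** $K,\mathcal T,n,N,\mu,R$. Set $W_0=0$ and $\overline L_0=0$.
>
> **For** $e=0,\dots,K-1$:
> 1. Draw $b_e$ and $u$ uniformly from $[-1,1]^n$, and $s$ uniformly from $[0,1]$. Set $a_{e,j}=s\,u_j/j^2$.
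> 2. Compute the GFIM $L$ at $(W_e,a_e,b_e)$ and set $\overline L_{e+1}=(\overline L_e+L)/2$.
> 3. Let $\ell$ be the median eigenvalue of $\overline L_{e+1}$. Set $\lambda=1+\ell$ and $\alpha=(1+2\ell)/\mu$.
> 4. Draw $\Xi_e$ with standard Gaussian entries. From $W_e+\Xi_e$, take $\mathcal T$ steps (2) with $\overline L_{e+1}$, and call the result $W_{e+1}$.
>
> **Output layer:** Draw $b_K$ as above. Return the network $(W_e,a,b_e)$ that minimizes the batch loss over $0\le e\le K$ and $|a_j|\le R/j^2$.

We say that the algorithm has *precision* $\tau$ if every entry of a batch average involving labels is corrupted by independent centered Gaussian noise of standard deviation at most $\tau$. The noise in $L$ is symmetric. Exact arithmetic is the case $\tau=0$.

### 2.2 Interpretation of the GFIM

For $x\sim N(0,I)$,
$$\mathbb E L=\mathbb E[\omega]\,I+H,\qquad H=H(W,a,b)=\mathbb E[\omega\,(xx^\top-I)].$$
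If the target and the network depend on $x$ only through a subspace $U$, then $H$ is supported on $U$. The preconditioned weight decay therefore acts differently on $U$ and $U^\perp$. With the step size above it multiplies $W$ by $(\lambda I+\overline L)^{-1}(\overline L-\ell I)$, which annihilates $U^\perp$ up to sampling error. Taking $\mathcal T$ steps raises that error to the power $\mathcal T$.

The term $y^2$ in $\omega$ supplies a signal. If $f(tx)=tf(x)$ for $t>0$, Gaussian integration by parts and Euler's identity give
$$\operatorname{tr}\mathbb E[f^2(xx^\top-I)]=\mathbb E[x^\top\nabla(f^2)]=2\,\mathbb E f^2.\tag{3}$$
The true Fisher contains no labels, and the Hessian is affine in them, so neither contains this statistic.

In our regime $\mathbf G$ is a small perturbation in (2), and the preconditioner finds the features. We express this by taking $\mu$ large. The rescaling $(W,\Xi,b,a,\mu,\lambda)\mapsto(cW,c\Xi,cb,a/c,\mu/c^2,\lambda/c^2)$ preserves (2). Hence this is equivalent to ordinary weight decay with a large first layer and a small second layer.

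### 2.3 Comparisons with Related Works

Label-weighted covariance matrices go back to Li [20]. Chen, Klivans and Meka [8] used thresholded versions to learn bias-free ReLU networks, with sample size linear in $d$ and exponential in $\mathrm{poly}(K/\epsilon)$. Diakonikolas et al. [9] removed the dependence on network size for a given subspace dimension, and their bound is also exponential in a power of $1/\epsilon$. See also [10]. We borrow from [8] the dichotomy that the current subspace either suffices or can be enlarged. Those algorithms are designed for the task and filter the labels. NG+ has access only to $y$ and $y^2$, and our bound is polynomial in $1/\epsilon$ for fixed $K$.

Gradient methods can pass correlational barriers by reusing batches [16, 17] or by changing the loss or labels [18]. We keep the square loss and use each sample once. Cancelling the initial weights by weight decay, redrawing biases and fitting the output layer last are devices from [15]. Power iteration also arises inside gradient descent in [19].

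The hard targets in Section 3.2 are essentially those of [11]; see also [12]. The comparison with a run driven by pure noise follows [13], and the interplay of batch size and precision was studied in [14]. The lower bound adapts these ideas. The new part of the separation is that NG+ escapes it.

### 2.4 Computational Complexity

A refresh costs $O(Nd(d+n)+d^3)$ arithmetic operations, and a step costs $O(Ndn+d^2n)$. The output layer requires $K+1$ convex quadratic programs, which need only be solved to polynomial accuracy. With the smallest parameters allowed below, the total is $\widetilde O(d^{3+1/\mathcal T})\,\mathrm{poly}(1/\epsilon)$.

## 3 Theoretical Analysis

### 3.1 Global Convergence

**Assumption 1.** The data satisfy the following conditions.

1. $x\sim N(0,I_d)$ and $y=f(x)+\zeta$, where $\zeta$ is independent of $x$, $\mathbb E\zeta=0$ and $|\zeta|\le1$.
2. $f$ is 1-Lipschitz and is computed by a layered ReLU network with no biases and at most $K$ hidden units. Moreover, $d\ge4K$.

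The depth and the weights are otherwise arbitrary. Some bound on the Lipschitz constant is necessary [8].

**Theorem 2.** *For all $K,\mathcal T\ge1$ there are constants $C_1,C_2$ with the following property. Suppose that Assumption 1 holds and $0<\epsilon\le1/2$. Put $R=\epsilon^{-C_1}$ and $\delta=\epsilon^{C_2}$, and let*
$$n\ge R,\qquad N\ge\frac{d^{1+1/\mathcal T}\log^3d}{\delta^2},\qquad \mu\ge\frac{d^2}{\delta},\qquad \tau\le\frac{\delta}{d^2}.$$
*Then Algorithm 1 with precision $\tau$ returns $h$ with $\|h-f\|_{L^2}\le\epsilon$, with probability at least $1-\epsilon$.*

The multi-step strategy thus has a statistical benefit: a longer period brings the sufficient sample size toward linear in $d$.

The perturbations and the particular step size serve to reach every target. For symmetric targets, one period of the original NG+ iteration suffices, with any weight decay in $(0,1]$ and any small step size. Write $P_U$ for the orthogonal projection onto $U$.

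**Theorem 3.** *For every $k$ there are constants $C_1,C_2$ with the following property. Let $x\sim N(0,I_d)$ and $y=f(x)$, where $f$ is 1-Lipschitz, positively homogeneous, and depends only on a subspace $U$ of dimension $k\le d/4$. Suppose that $\mathbb E[f^2(xx^\top-I)]$ is a multiple of $P_U$ and that $0<\epsilon\le\min(1/2,\|f\|_{L^2})$. Let $n\ge R=\epsilon^{-C_1}$, $\delta=\epsilon^{C_2}$ and $N\ge d\log^5d/\delta^2$. Take any $\mu\in(0,1]$ and $\theta\in(0,1/2]$.*

*Initialize $W=(\delta/d)^{10}\,\Xi$ with $\Xi$ standard Gaussian, $a_j=\mu(\delta/d)^{2k+17}/j^2$, and $b$ uniform on $[-1,1]^n$. Compute the GFIM $L$ once, with median eigenvalue $\ell$. Run $\mathcal T=\lceil(k+2)\theta^{-1}\log(d/\delta)\rceil$ steps (2) with $\overline L=L$, $\lambda=0$ and $\alpha=\theta\ell/\mu$. Divide $W$ by $c_*=(\delta/d)^{10}\|I-\theta\ell L^{-1}\|^{\mathcal T}$ and fit the output layer over $|a_j|\le R/j^2$. Then $\|h-f\|_{L^2}\le\epsilon$ with probability at least $1-\epsilon$.*

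Appendices A and B contain the proofs.

### 3.2 Large-Batch Lower Bound

A *batch-derivative method* with batch size $N$ and precision $\tau>0$ works in rounds. In each round it chooses functions $\varphi_1,\dots,\varphi_m$ with $\|\varphi_i\|_{L^4}\le1$, using its whole past and unlimited computation. A fresh batch is then drawn. The method receives all inputs in the batch and the numbers
$$\frac1N\sum_{l=1}^N y_l\,\varphi_i(x_l)+\tau g_i,\qquad g_i\sim N(0,1)\text{ independent}.$$
After at most $Q$ numbers in total, it outputs any function $h$.

For any architecture, a parameter derivative of the square loss, of any order, has the form $\partial(h^2/2)-y\,\partial h$. The model therefore covers SGD, Adam, Shampoo, Newton's method, the exact natural gradient, and KFAC with model-sampled labels. The noise in each statistic is $\tau$ times the norm of $\partial h$. The model also permits weight decay, perturbations and output-layer fits. The only ingredient of Algorithm 1 that it excludes is the GFIM.

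For even $q\ge2$ and $O\in\mathbb R^{d\times2}$ with orthonormal columns, define
$$f_O(x)=f_0(O^\top x),\qquad f_0(z)=\frac1q\sum_{m=0}^{q-1}(-1)^m\Big|z_1\cos\frac{\pi m}q+z_2\sin\frac{\pi m}q\Big|.$$
This is a 1-Lipschitz network with $K=2q$ units. It is nonzero, since its kinks lie on distinct lines.

**Theorem 4.** *For every batch-derivative method there is an $O$ such that, with $x\sim N(0,I_d)$ and $y=f_O(x)$,*
$$\mathbb P\Big(\|h-f_O\|_{L^2}\le\tfrac12\|f_O\|_{L^2}\Big)\le C_q\Big(d^{-q/2}+\tau^{-1}\sqrt{Q\,(d^{-q/2}+1/N)}\Big).$$

Appendix C contains the proof. To compare the bounds, fix an even $q\ge14$ and a small $\epsilon$. Take $N=d^{q/2}$ and $\tau=d^{-3}$, and let $d$ grow. By Theorem 2, Algorithm 1 succeeds after $2q$ iterations, using $O(d^2)$ noisy batch averages. A batch-derivative method needs $Q=\Omega(d^{q/2-6})$ to succeed with probability $1/2$. Since $q$ is arbitrary, no fixed polynomial bounds the gap.

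Rotation by $\pi/q$ changes the sign of $f_0$. Hence $\mathbb E[f_0^2(zz^\top-I)]$ commutes with that rotation and is scalar, so Theorem 3 also applies to these targets.

Finally, [1] offers a second construction of the curvature matrix, from products of mini-batch gradients. That variant is a batch-derivative method. The two constructions therefore differ in what they can learn at large batch size.

## 4 Conclusion

The labels in the GFIM carry information that large-batch derivatives lose, and the multi-step iteration turns this information into features. This lets NG+ learn all Lipschitz bias-free ReLU networks of fixed size, at a cost whose exponent in $d$ does not depend on the size.

The results have limits. The inputs are Gaussian, the layers are trained in turn, and weight decay dominates the first-layer gradient. The exponent of $1/\epsilon$ in Theorem 2 is not explicit. Theorem 4 says nothing about small or reused batches, or about other methods that square per-sample gradients. It remains open how much this mechanism contributes when all layers are trained together.

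## Appendix A. Proof of Theorem 2

Let $U$ be the span of the target's first-layer weights. Then $\dim U\le K$ and $|f(x)|\le|P_Ux|$.

Constants $C$ depend only on $K$ and $\mathcal T$, and never on $\delta$. A *polynomial* quantity is a deterministic power $\epsilon^{\pm C}$. Since $\epsilon\le1/2$, such powers absorb constant factors. A statement is *likely* if it fails with probability at most $C\epsilon$. We show that error $C\epsilon$ is likely. Replacing $\epsilon$ by a fixed power of itself then gives the theorem.

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_{(r)}$ for the Schatten norm, and $\mathrm{sv}_i$ for the $i$-th largest singular value. Define
$$\|W\|_{\rm w}=\sum_j j^{-2}|w_j|.$$
Then $\|AW\|_{\rm w}\le\|A\|\,\|W\|_{\rm w}$. For fixed $A$ and standard Gaussian $\Xi$, we have $\mathbb E\|A\Xi\|_{\rm w}\le2\|A\|_F$.

We use three published facts.

- **(F1)** [21] Independent centered symmetric $d\times d$ matrices satisfy
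$$\mathbb E\Big\|\sum X_i\Big\|\le C\sqrt{\log d}\,\Big\|\sum\mathbb EX_i^2\Big\|^{1/2}+C\log d\,\big(\mathbb E\max_i\|X_i\|^2\big)^{1/2}.$$
- **(F2)** [22–24] Let $F(\pi,\rho,z)\ge0$ be semialgebraic, and let $g_\pi(\rho)=\int F(\pi,\rho,z)\,dz$ be finite. Then $g_\pi(\rho)$ is jointly definable in the o-minimal structure $\mathbb R_{\rm an,exp}$. Consequently there is a $P$, independent of $\pi$, such that $g_\pi$ is monotone on each interval left after removing at most $P$ points.
- **(F3)** [25] Let $\Pi$ be a polynomial of degree at most $D$ with a coefficient of absolute value at least $\kappa$. For $(s,u)$ uniform on $[0,1]\times[-1,1]$, we have $\mathbb P(|\Pi(s,u)|\le t\kappa)\le C_D\,t^{1/D}$. This is the Carbery–Wright inequality combined with equivalence of norms in finite dimension.

### A.1 Basic Estimates

**Lemma 5.** *Let $|a_j|\le j^{-2}$, $|b_j|\le1$ and $\|W\|_{\rm w},\|W'\|_{\rm w}\le\Omega$, where $\Omega\ge1$. Let $\omega',H'$ be computed at $W'$.*

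*(a) Suppose that $\Delta=\|W-W'\|_{\rm w}\le1$, and that $b$ is uniform and independent of $W,W'$. With probability at least $1-\epsilon$, for all such $a$,*
$$|\mathbb E\omega-\mathbb E\omega'|+\|H-H'\|_F\le3\|\omega-\omega'\|_{L^2}\le C\Omega^2(\Delta/\epsilon)^{1/4}.$$

*(b) If $\eta\le1/2$ and $N\ge d\log^3d/\eta^2$, the uncorrupted GFIM satisfies $\mathbb E\|L-\mathbb EL\|\le C\Omega^2\eta$.*

*(c) $\|\mathbf G\|_{\rm w}\le\Gamma\,(1+\|W\|_{\rm w})$, where $\Gamma$ depends only on the batch and the noise, and $\mathbb E\Gamma\le Cd$.*

*Proof.* For $r\ge2$, the triangle inequality gives $\|h-y\|_{L^r}\le C\sqrt r\,\Omega$. Hence $\|\omega\|_{L^r}\le Cr\Omega^2$.

(a) For symmetric $A$ we have $\mathbb E(x^\top Ax-\operatorname{tr}A)^2=2\|A\|_F^2$. The first inequality follows by Cauchy–Schwarz.

The two squared residuals in (1) differ by at most $C\Omega\Delta$ in $L^2$. The two sums in (1) differ by at most
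$$\Upsilon=\sum_jj^{-4}\,|\sigma'(w_j^\top x+b_j)-\sigma'(w_j'^\top x+b_j)|\le2.$$
For fixed $x$, the $j$-th indicators disagree with probability at most $|(w_j-w_j')^\top x|/2$ over $b_j$. Thus $\mathbb E_b\mathbb E_x\Upsilon\le\Delta$. With probability at least $1-\epsilon$ we get $\|\Upsilon\|_{L^4}\le(8\Delta/\epsilon)^{1/4}$, and Hölder's inequality gives the claim.

(b) We have $\|\mathbb E[\omega^2|x|^2xx^\top]\|\le Cd\Omega^4$ and $\|\omega|x|^2\|_{L^r}\le Cr^2d\Omega^2$. Bound the maximum in (F1) using $r=\log N$. This gives
$$\mathbb E\|L-\mathbb EL\|\le C\Omega^2\Big(\sqrt{\frac{d\log d}N}+\frac{d\log d\,\log^2N}N\Big)\le C\Omega^2\eta.$$

(c) Column $j$ of $\mathcal G$ has norm at most $j^{-2}|h-y|\,|x|\le Cj^{-2}(1+\|W\|_{\rm w})(1+|x|^2)$. The noise contributes at most $2\sqrt d$ to $\mathbb E\Gamma$. ∎

In the next three lemmas, $V$ is a subspace of $U$, $v$ is standard Gaussian on $V$, and $\mathbb S$ is the unit sphere of $V\times\mathbb R$. For $\chi\in\{\sigma,\sigma'\}$ and $p=(w,b)$, write $\chi_p(v)=\chi(w^\top v+b)$.

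**Lemma 6.** *(a) If $p\in\mathbb S$ and $|p-p'|\le1$, then $\|\sigma_p-\sigma_{p'}\|_{L^2}\le|p-p'|$ and $\|\sigma'_p-\sigma'_{p'}\|_{L^2}\le C|p-p'|^{1/3}$.*

*(b) Let $F$ be 1-Lipschitz on $V$ with $|F(0)|\le1$, and let $0<\eta\le1/2$. For either $\chi$, there is a signed measure $\nu$ on $\mathbb S$, of total variation at most $\eta^{-C}$, such that $\|F-\int\chi_p\,d\nu(p)\|_{L^2}\le\eta$.*

*Proof.* For $(w,b)\in\mathbb S$,
$$\mathbb P(|w^\top v+b|\le t)\le Ct.\tag{4}$$
If $|w|\ge1/2$, this holds because the density is bounded. Otherwise $|b|>0.8$. We may assume $t\le0.4$, and centered Gaussian densities are uniformly bounded at distance at least $0.4$ from zero.

(a) The first bound holds because $\sigma$ is 1-Lipschitz. By (4) and Chebyshev's inequality, the two step functions disagree with probability at most $Ct+|p-p'|^2/t^2$. Take $t=|p-p'|^{2/3}$.

(b) Cut $F$ off at radius $C/\eta$ and mollify it at scale $\eta/C$. The result $\widetilde F$ is within $\eta/3$ of $F$ in $L^2$. Its support radius and its derivatives up to order $K+2$ are at most $\eta^{-C}$. Its Fourier transform, weighted by $1+|\xi|$, therefore has $L^1$ norm at most $\eta^{-C}$.

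Fourier inversion writes $\widetilde F$ as a superposition of functions $\psi(\vartheta^\top v)$, where $|\vartheta|=1$ and $\psi(t)=\cos(|\xi|t+c)$. Replace each by
$$\psi(-\Lambda)+\int_{-\Lambda}^{\Lambda}\psi'(t)\,\sigma'(\vartheta^\top v-t)\,dt.$$
This has $L^2$ error at most $2/\Lambda$ and coefficient mass at most $1+2\Lambda|\xi|$. The constant function is $\sigma'_{(0,1)}$. Taking $\Lambda=\eta^{-C}$ settles $\chi=\sigma'$.

For $\chi=\sigma$, replace $\sigma'_p$ by $(\sigma_{p+(0,t)}-\sigma_p)/t$ with $t=\eta^{C}$. By (4), the error is at most $C\sqrt t$ per unit mass. In both cases homogeneity moves all parameters to $\mathbb S$. ∎

### A.2 Two Label Moments Expose a Missing Direction

Let $Z=U\cap V^\perp$ and $k=\dim Z$. Let $z$ be standard Gaussian on $Z$ and independent of $v$. Define
$$\mathrm{err}(V)=\|f(v+z)-f(v)\|_{L^2},\qquad D_i(v)=\mathbb E_z\big[f(v+z)^i\,(|z|^2-k)\big],\quad i=1,2.$$

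**Lemma 7.** *If $\mathrm{err}(V)>\epsilon$, then $|D_i(v_*)|\ge\epsilon^C$ for some $i\in\{1,2\}$ and some $v_*\in V$ with $|v_*|\le1$.*

*Proof.* Let $r_v(z)=f(v+z)-f(v)$, so that $|r_v(z)|\le|z|$. Put
$$D(v)=\mathbb E_z[r_v(z)^2(|z|^2-k)]=D_2(v)-2f(v)D_1(v).$$
Since $|f|\le1$ on the unit ball, it suffices to find a point there with $|D|\ge\epsilon^C$.

For $\Lambda=C/\epsilon$, the region $\max(|v|,|z|)>\Lambda$ contributes at most $\mathbb E[|z|^2(|v|^2+|z|^2)]/\Lambda^2\le\epsilon^2/2$ to $\mathbb E\,r_v(z)^2$. Hence there is a $v_0$ with $|v_0|\le\Lambda$ for which
$$g(\rho)=\mathbb E_\vartheta\,r_{v_0}(\rho\vartheta)^2,\qquad\vartheta\text{ uniform on the unit sphere of }Z,$$
reaches $\epsilon^2/2$ somewhere on $[0,\Lambda]$. The function $g$ is locally Lipschitz, with $g(0)=0$ and $|g'(\rho)|\le2\rho$. In particular, $\int_0^\Lambda|g'|\ge\epsilon^2/2$.

Homogeneity gives $r_{tv_0}(z)=t\,r_{v_0}(z/t)$ for $t>0$. Write the density of $|z|$ as $c_k\rho^{k-1}\exp(-\rho^2/2)$. Integration by parts and a change of variables yield
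$$D(tv_0)=c_k\,t^{k+2}\int_0^\infty g'(\rho)\,\rho^k\exp(-t^2\rho^2/2)\,d\rho.\tag{5}$$

In orthonormal coordinates on $V\oplus Z$, the target has at most $K$ inputs and one of finitely many architectures. It is semialgebraic jointly in its weights and input. Also, $g(\rho)$ is the average of $r_{v_0}(\rho z/|z|)^2$ over the unit ball of $Z$. By (F2), there are points $0<\rho_1<\dots<\rho_m$, with $m\le P=P(K)$, that divide $(0,\infty)$ into intervals on which $g$ is alternately nondecreasing and nonincreasing.

Put $t_0=1/(\Lambda\sqrt{P+1})$ and $u(\rho)=\exp(-t_0^2\rho^2/2)$. Choose the sign in
$$\Pi(u)=\pm\,u\prod_{i=1}^m(u-u(\rho_i))$$
so that $g'(\rho)\,\Pi(u(\rho))\ge0$ almost everywhere. The absolute coefficients of $\Pi$ sum to at most $2^P$. Applying (5) at $t=t_0\sqrt l$ gives
$$\int_0^\infty|g'(\rho)|\,\rho^k\,|\Pi(u(\rho))|\,d\rho\le\frac{2^P}{c_k\,t_0^{k+2}}\max_{1\le l\le P+1}|D(t_0\sqrt l\,v_0)|.\tag{6}$$
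All points on the right lie in the unit ball.

Let $\eta=\epsilon^2/(16(P+1)\Lambda)$. The points of $[0,\Lambda]$ within $\eta$ of $\{0,\rho_1,\dots,\rho_m\}$ contribute at most $\epsilon^2/4$ to $\int_0^\Lambda|g'|$. At every other point of $[0,\Lambda]$,
$$\rho\ge\eta,\qquad u(\rho)\ge\tfrac12,\qquad|u(\rho)-u(\rho_i)|\ge\tfrac12\big(1-\exp(-t_0^2\eta^2/2)\big).$$
The left side of (6) is therefore at least $\epsilon^C$. ∎

**Lemma 8.** *There are polynomial $\kappa,\eta_0$ with the following property. If $\mathrm{err}(V)>\epsilon$, then for some $p_*\in\mathbb S$ and all $p\in V\times\mathbb R$ with $|p-p_*|\le\eta_0$,*
$$\max\big(|\mathbb E[D_1\sigma_p]|,\ |\mathbb E[D_2\sigma'_p]|\big)\ge\kappa.$$

*Proof.* Take $i$ and $v_*$ from Lemma 7. The function $D_i$ is $C$-Lipschitz on the ball of radius 2, and $\|D_i\|_{L^2}\le C$. It therefore keeps its sign and half its size on a ball of polynomial radius $r\le1$ about $v_*$. For $F(v)=\max(r-|v-v_*|,0)$, this gives $|\mathbb E[D_iF]|\ge\epsilon^C$.

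Approximate $F$ by Lemma 6(b) to a sufficiently small polynomial error, using $\sigma$ if $i=1$ and $\sigma'$ if $i=2$. The measure has polynomial mass, so some $p_*\in\mathbb S$ has at least polynomial correlation with $D_i$. Lemma 6(a) extends the bound to a polynomial neighborhood of $p_*$. ∎

### A.3 The Population Iteration

Using the same $a_e,b_e,\Xi_e$ as Algorithm 1, set $c_0=0$, $M_0=0$, $W_0^\circ=0$ and
$$2c_{e+1}=c_e+\mathbb E\,\omega(W_e^\circ,a_e,b_e),\qquad2M_{e+1}=M_e+H(W_e^\circ,a_e,b_e),$$
$$B_e=\big((1+2c_e)I+M_e\big)^{-1}M_e,\qquad W_{e+1}^\circ=B_{e+1}^{\mathcal T}(W_e^\circ+\Xi_e).$$
By induction, $M_e$ and $B_e$ are supported on $U$, the columns of $W_e^\circ$ lie in $U$, and $c_eI+M_e\succeq0$. An eigenvalue $m$ of $M_e$ gives the eigenvalue $m/(1+2c_e+m)$ of $B_e$, whose absolute value is at most $\min(1,|m|)$.

By Markov's inequality, it is likely that $\sum_e\|P_U\Xi_e\|_{\rm w}\le1/\epsilon$. In that case, for all $e$,
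$$\|W_e^\circ\|_{\rm w}\le1/\epsilon,\qquad c_e+\|M_e\|\le C\epsilon^{-2}.\tag{7}$$

**Lemma 9.** *There is a polynomial $R$ such that the following is likely for $n\ge R$. For some $e\le K$ and some $a$ with $|a_j|\le R/j^2$, the network $(W_e^\circ,a,b_e)$ is within $4\epsilon$ of $f$ in $L^2$.*

*Proof.* Call such an index $e$ *good*. We prove the following claim.

*For every $e\le K$ and polynomial $\gamma$, there is a polynomial $\gamma^+$ for which this implication is likely: if $\mathrm{sv}_e(M_e)\ge\gamma$, then either $e$ is good, or $e<K$ and $\mathrm{sv}_{e+1}(M_{e+1})\ge\gamma^+$.*

The hypothesis is taken to be vacuous for $e=0$. The lemma follows by applying the claim for $e=0,\dots,K$ and taking the largest $R$ required.

Let $V\subset U$ be spanned by $e$ eigenvectors of $M_e$ with the largest absolute eigenvalues, and let $\varrho=\mathrm{sv}_{e+1}(M_e)$. The matrix $A=B_e^{\mathcal T}$ preserves $V$ and $V^\perp$. By (7), its singular values on $V$ are at least a polynomial $\gamma'\le1/2$. Its norm on $V^\perp$ is at most $\varrho$, so
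$$\|W_e^\circ-P_VW_e^\circ\|_{\rm w}\le\varrho/\epsilon.\tag{8}$$

**Step 1: the neurons cover the sphere.** Put $p_j=(P_Vw^\circ_{e,j},\,b_{e,j})/\gamma'$. We show that for every polynomial $\eta$ there is a polynomial $J$ such that, likely, every point of $\mathbb S$ is within $\eta$ of some $p_j$ with $j\le J$.

Let $\xi_{i,j}$ be column $j$ of $\Xi_i$. We have $|w^\circ_{e-1,j}|\le\sum_{i<e-1}|P_U\xi_{i,j}|$. These sums are independent over $j$ and have mean at most $K^{3/2}$. It is therefore likely that at least $J/4$ indices $j\le J$ satisfy $|w^\circ_{e-1,j}|\le2K^{3/2}$.

Condition on everything drawn before $\Xi_{e-1}$. This fixes $A$, $V$ and those indices. Fix $p=(w,b)\in\mathbb S$. We have $|p_j-p|\le\eta/2$ whenever
$$\big|P_V\xi_{e-1,j}-\big(\gamma'(A|_V)^{-1}w-P_Vw^\circ_{e-1,j}\big)\big|\le\gamma'\eta/4,\qquad|b_{e,j}-\gamma'b|\le\gamma'\eta/4.$$
For the selected indices, the center of the first ball has norm at most $C$. These events are independent and have probability at least $(\gamma'\eta/C)^{K+1}$. A union bound over an $\eta/2$-net of $\mathbb S$ proves the assertion. For $e=0$, only the condition on $b_{e,j}$ is needed.

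Lemma 6(b) approximates $f|_V$ within $\epsilon$ by a ReLU measure of polynomial mass $m$. Fix a polynomial $\eta\le\min(\eta_0,\epsilon/m)$ and the corresponding $J$.

**Step 2: a sufficient subspace.** Suppose that $\mathrm{err}(V)\le\epsilon$. Move the mass of that measure to nearby points $p_j$, at a cost of at most $m\eta\le\epsilon$. This gives a network $(P_VW_e^\circ,a,b_e)$ within $3\epsilon$ of $f$, with $|a_j|\le R_e/j^2$ and $R_e=mJ^2/\gamma'$. By (8), the index $e$ is good if $\varrho\le\epsilon^2/R_e$.

**Step 3: a new direction.** Suppose that $\mathrm{err}(V)>\epsilon$, so that $e<\dim U$. By Step 1, some $p_{j_*}$ with $j_*\le J$ satisfies the conclusion of Lemma 8. The index $j_*$ can be chosen independently of $a_e$. Consider
$$X=P_VM_eP_V+H(P_VW_e^\circ,a_e,b_e).$$
Since $a_{e,j}=su_j/j^2$, the weight in this $H$ is $\omega=s^2(y-sh_1)^2\phi_1$, where
$$h_1=\gamma'\sum_jj^{-2}u_j\,\sigma_{p_j},\qquad\phi_1=\sum_jj^{-4}u_j^2\,\sigma'_{p_j}.$$
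Both functions depend only on $P_Vx$. Thus $X=P_VM_eP_V+s^2H_2+s^3H_3+s^4H_4$, with
$$\operatorname{tr}(P_ZH_2)=\mathbb E[D_2\phi_1],\qquad\operatorname{tr}(P_ZH_3)=-2\,\mathbb E[D_1h_1\phi_1].$$
The label noise drops out because $\mathbb E\zeta=0$ and $\mathbb E(|z|^2-k)=0$.

Condition on everything defining $X$ except $s$ and $u=u_{j_*}$. Let $z_1,\dots,z_k$ be an orthonormal basis of $Z$, and let $X_i$ be the compression of $X$ to $V\oplus\mathbb Rz_i$. Then $\Pi(s,u)=\sum_i\det X_i$ is a polynomial of degree at most $8K$. The last row and column of $X_i$ are divisible by $s^2$. Therefore
$$\Pi\equiv\det(M_e|_V)\,\big(s^2\operatorname{tr}(P_ZH_2)+s^3\operatorname{tr}(P_ZH_3)\big)\pmod{s^4}.$$
Since $\sigma\sigma'=\sigma$, the coefficients of $s^2u^2$ and $s^3u^3$ are
$$\det(M_e|_V)\,j_*^{-4}\,\mathbb E[D_2\sigma'_{p_{j_*}}]\qquad\text{and}\qquad-2\gamma'\det(M_e|_V)\,j_*^{-6}\,\mathbb E[D_1\sigma_{p_{j_*}}].$$
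We have $|\det(M_e|_V)|\ge\gamma^e$, so one of them has at least polynomial size. By (F3), it is likely that $|\Pi|\ge\epsilon^C$.

On the other hand, $|\Pi|\le K\|X\|^e\,\mathrm{sv}_{e+1}(X)$ and $\|X\|\le C\epsilon^{-2}$. Hence $\mathrm{sv}_{e+1}(X)\ge\gamma''$ for a polynomial $\gamma''$ that does not depend on $\varrho$.

When $\varrho\le\epsilon$, Lemma 5(a) and (8) make it likely that
$$\|2M_{e+1}-X\|\le\varrho+C\epsilon^{-2}(\varrho/\epsilon^2)^{1/4}.$$
Now fix a polynomial $\varrho_0\le\epsilon^2/R_e$ so small that the right side is at most $\gamma''/2$ for $\varrho\le\varrho_0$. For such $\varrho$, we obtain $\mathrm{sv}_{e+1}(M_{e+1})\ge\gamma''/4$.

**Step 4: retention.** Steps 2 and 3 settle the case $\varrho\le\varrho_0$. If $\varrho>\varrho_0$, then $e<K$. Compress $2M_{e+1}$ to the span of the $e+1$ leading eigenvectors of $M_e$. Its determinant is a polynomial in $s$ of degree at most $4K$, whose constant term has absolute value at least $\varrho_0^{e+1}$. By (F3) and (7), it is again likely that $\mathrm{sv}_{e+1}(M_{e+1})\ge\epsilon^C$. This proves the claim. ∎

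### A.4 Completion of the Proof

We show by induction that it is likely that $\overline L_e=\tilde c_eI+M_e+E_e$, with
$$|\tilde c_e-c_e|+\|E_e\|_{(2\mathcal T)}+\|W_e-W_e^\circ\|_{\rm w}\le\Delta_e,\tag{9}$$
where $\Delta_0=0$ and $\Delta_{e+1}=\epsilon^{-C}(\Delta_e^{1/4}+\delta)$. There are only $K$ periods. Taking $C_2$ large therefore makes every $\Delta_e$ smaller than any prescribed polynomial quantity.

**The refresh.** Assume (9) at $e$, so that $\|W_e\|_{\rm w}\le2/\epsilon$. Apply Lemma 5(b) with $\eta=\delta d^{-1/(2\mathcal T)}$. The added noise has expected norm at most $d\tau\le\delta/d$. Since $\|\cdot\|_{(2\mathcal T)}\le d^{1/(2\mathcal T)}\|\cdot\|$, it is likely that
$$\|L-\mathbb EL\|_{(2\mathcal T)}\le\epsilon^{-C}\delta.$$
The vector $b_e$ is independent of $W_e$ and $W_e^\circ$. Lemma 5(a) therefore compares the scalar and matrix parts of $\mathbb EL$ with their values at $W_e^\circ$. Dropping the index $e+1$, we get
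$$|\tilde c-c|+\|E\|_{(2\mathcal T)}\le\Delta':=\epsilon^{-C}(\Delta_e^{1/4}+\delta).$$

The matrix $M$ has rank at most $K\le d/4$, and $\ell-\tilde c$ is the median eigenvalue of $M+E$. By Weyl's inequalities, at least $d/4$ eigenvalues of $E$ have absolute value at least $|\ell-\tilde c|$. Hence $\|(\ell-\tilde c)I\|_{(2\mathcal T)}\le2\Delta'$, and
$$\|\overline L-\ell I-M\|_{(2\mathcal T)}\le3\Delta'.$$

**The steps.** Put $F=(1+2c)I+M\succeq I$ and $\widetilde F=(1+\ell)I+\overline L$, so that $\|\widetilde F-F\|\le C\Delta'$. A step (2) reads
$$W\leftarrow\widetilde BW-\mu^{-1}(I-\widetilde B)\mathbf G,\qquad\widetilde B=I-(1+2\ell)\widetilde F^{-1}=\widetilde F^{-1}(\overline L-\ell I).$$
Since $\Delta'$ is small, $\overline L\succeq-I/4$. This implies $\|\widetilde F^{-1}\|\le2$ and $\|\widetilde B\|\le1$. From
$$\widetilde B-B=(\widetilde F^{-1}-F^{-1})M+\widetilde F^{-1}(\overline L-\ell I-M)$$
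we obtain $\|\widetilde B-B\|_{(2\mathcal T)}\le\epsilon^{-C}\Delta'\le1$. Also $\|B\|_{(2\mathcal T)}\le K$. Telescoping and Hölder's inequality for Schatten norms give
$$\|\widetilde B^{\mathcal T}-B^{\mathcal T}\|_F\le\mathcal T(K+1)^{\mathcal T-1}\|\widetilde B-B\|_{(2\mathcal T)}\le\epsilon^{-C}\Delta'.$$

It is likely that $\|\Xi_e\|_{\rm w}\le\sqrt d/\epsilon$, and that each $\Gamma$ in Lemma 5(c) is at most $d/\epsilon\le\mu$. Then $1+\|W\|_{\rm w}$ at most triples in each step. The total contribution $Y$ of the gradient terms satisfies $\|Y\|_{\rm w}\le Cd^{3/2}/(\mu\epsilon^2)\le C\delta/\epsilon^2$. Finally,
$$W_{e+1}-W_{e+1}^\circ=\widetilde B^{\mathcal T}(W_e-W_e^\circ)+(\widetilde B^{\mathcal T}-B^{\mathcal T})(W_e^\circ+\Xi_e)+Y.$$
The matrix $\Xi_e$ is independent of $B$ and $\widetilde B$. The middle term thus likely has weighted norm at most $\epsilon^{-C}\Delta'$. This proves (9) at $e+1$.

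**The output layer.** Take $R$ from Lemma 9 and make every $\Delta_e\le\epsilon/R$. Then some network in the final minimization is likely within $5\epsilon$ of $f$.

Up to a term independent of $e$ and $a$, the batch loss is a quadratic in $a$. Its coefficients are batch averages of products of two features, or of a feature and the label. Summing their mean absolute errors bounds the expected uniform deviation over the box by
$$CR^2(1+\|W_e\|_{\rm w})^2\,(N^{-1/2}+\tau).$$
For large $C_2$, the deviation is likely at most $\epsilon^2$ for every $e$. The population loss is $\frac12\|h-f\|_{L^2}^2$ plus a constant. The output therefore satisfies $\|h-f\|_{L^2}^2\le25\epsilon^2+4\epsilon^2$. ∎

## Appendix B. Proof of Theorem 3

We keep the conventions of Appendix A, with constants now depending only on $k$. Lemmas 5 and 6, and Steps 1 and 2 of Lemma 9, do not use that the target is a network.

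**The GFIM.** Let $\phi_0=\sum_jj^{-4}\mathbf 1_{b_j>0}$. It is likely that $\phi_0\ge\epsilon^C$ and $\|\Xi\|_{\rm w}\le\sqrt d/\epsilon$. At initialization $\|h\|_{L^8}\le Ca_1$. The proof of Lemma 5(a) then shows that, likely,
$$\|\omega/a_1^2-\phi_0y^2\|_{L^2}\le Ca_1+C(\|W\|_{\rm w}/\epsilon)^{1/4}\le\epsilon^{-C}\delta/d^2.$$

Let $L'$ be the average of $a_1^2\phi_0y^2xx^\top$ over the same batch, with median eigenvalue $\ell'$. This matrix is independent of $\Xi$. By Cauchy–Schwarz and Markov's inequality, likely $\|L-L'\|\le a_1^2\epsilon^{-C}\delta/d$. By (3) and the symmetry hypothesis,
$$\mathbb E[L'\mid b]=a_1^2\phi_0\,\mathbb E[f^2]\,\big(I+\tfrac2kP_U\big).$$
Apply the proof of Lemma 5(b) with accuracy $\delta/\log d$, and then Weyl's inequality. Likely, both $L/\ell$ and $L'/\ell'$ are within $\eta=\epsilon^{-C}\delta/\log d$ of $I+\frac2kP_U$, and within $\epsilon^{-C}\delta/d$ of each other.

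**The power iteration.** Put $B=I-\theta\ell L^{-1}$ and $A=(B/\|B\|)^{\mathcal T}$. Define $B'$ and $A'$ from $L'$ in the same way. Each of $B,B'$ has $k$ eigenvalues $1-\theta(\frac k{k+2}+O(\eta))$, and its other eigenvalues are $1-\theta(1+O(\eta))$.

Consequently, $A'$ has $k$ eigenvalues $1-O(\eta\theta\mathcal T)$, and the others lie between $0$ and $\exp(-\theta\mathcal T/(k+2))\le\delta/d$. By the Davis–Kahan theorem, its leading spectral projection is within $C\eta$ of $P_U$ in Frobenius norm. Since $\theta\mathcal T\le C\log(d/\delta)$,
$$\|A'-P_U\|_F\le\epsilon^{-C}\sqrt\delta,\qquad\|A-A'\|\le\theta\mathcal T\,\epsilon^{-C}\delta/d\le\epsilon^{-C}\sqrt{\delta/d}.$$
The second bound follows by telescoping. Using the independence of $A'$ and $\Xi$, it is likely that $\|A\Xi-P_U\Xi\|_{\rm w}\le\epsilon^{-C}\sqrt\delta$.

**The gradient terms.** A step is $W\leftarrow BW-\mu^{-1}(I-B)\mathbf G$, with $\|B\|\le1$ and $\|I-B\|\le2\theta$. The proof of Lemma 5(c) gives $\|\mathbf G\|_{\rm w}\le a_1\Gamma_t(1+\|W\|_{\rm w})$ at step $t$. It is likely that $\sum_t\theta\Gamma_t\le d^2/(\delta\epsilon)$.

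By induction, $\|W\|_{\rm w}\le1$ throughout, and the gradient terms contribute at most
$$\frac{4a_1}\mu\cdot\frac{d^2}{\delta\epsilon}=\frac{4\delta}\epsilon\Big(\frac\delta d\Big)^{2k+15}.$$
Since $\|B\|\ge1-\theta\ge\exp(-2\theta)$, we have $c_*\ge\frac13(\delta/d)^{2k+14}$. The final weights therefore satisfy
$$\|W/c_*-P_U\Xi\|_{\rm w}\le\epsilon^{-C}\sqrt\delta.$$

Steps 1 and 2 of Lemma 9 apply to $(P_U\Xi,b)$ with $V=U$, $\gamma'=1/2$ and $\varrho=0$. They give output weights in a box of polynomial radius $R$ with error at most $4\epsilon$. For large $C_2$, the output-layer argument of Section A.4 completes the proof. ∎

## Appendix C. Proof of Theorem 4

Rotation by $\pi/q$ negates $f_0$, so its angular frequencies are odd multiples of $q$. Hence $f_0$ is orthogonal to all polynomials of degree less than $q$.

Let $T_m$ be its Hermite tensors, normalized so that $\sum_m\|T_m\|_F^2=\|f_0\|_{L^2}^2$. Then
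$$|\langle f_O,f_{O'}\rangle|=\Big|\sum_{m\ge q}\langle T_m,(O^\top O')^{\otimes m}T_m\rangle\Big|\le\|O^\top O'\|^q\,\|f_0\|_{L^2}^2.$$
Take $O,O'$ independent and uniformly distributed. Each entry of $O^\top O'$ is distributed as a coordinate of a random unit vector, so $\mathbb E\|O^\top O'\|^{2q}\le C_qd^{-q}$. The operator norm of $\mathbb E_O[f_O\otimes f_O]$ is at most its Hilbert–Schmidt norm. Thus, for $\|\varphi\|_{L^2}\le1$,
$$\mathbb E_O\langle f_O,\varphi\rangle^2\le\big(\mathbb E\langle f_O,f_{O'}\rangle^2\big)^{1/2}\le C_qd^{-q/2}.\tag{10}$$

Compare the actual run with a null run, in which the inputs are still revealed but every answer is just $\tau g_i$. In the null run, the queries and the output are independent of $O$. Success implies $\langle f_O,h/\|h\|_{L^2}\rangle^2\ge\frac34\|f_0\|_{L^2}^2$. By (10) and Markov's inequality, the null run succeeds with probability at most $C_qd^{-q/2}$.

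Given $O$, the past and the batch inputs, an answer has law $N(m_\varphi,\tau^2)$ in the actual run and $N(0,\tau^2)$ in the null run. Here $m_\varphi=N^{-1}\sum_lf_O(x_l)\varphi(x_l)$. Each query is chosen before its batch is drawn, so in the null run
$$\mathbb E\,m_\varphi^2\le\mathbb E\langle f_O,\varphi\rangle^2+\frac{\|f_0\|_{L^4}^2}N\le C_q\Big(d^{-q/2}+\frac1N\Big).$$

By the chain rule, the relative entropy of the null law of $O$ and the transcript with respect to the actual law is at most
$$\frac{C_q\,Q}{2\tau^2}\Big(d^{-q/2}+\frac1N\Big).$$
Pinsker's inequality now gives the stated bound on the success probability averaged over $O$. The bound therefore holds for at least one $O$. ∎
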